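\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Convergence of Structured Analysis Dictionary Learning: Descent at Every Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Tang, Panahi, Krim and Dai that their linearized alternating direction method for structured analysis dictionary learning converges to a bounded set of feasible stationary points. The slack and multiplier updates are treated as one step. After the first iteration, this step only multiplies each constraint residual by a constant smaller than one, and the augmented Lagrangian is an increasing function of the residual norms. Every step is therefore a descent step, and the theorem follows from continuity and compactness. No estimate on the differences of successive iterates is needed. The proof is self-contained, and covers arbitrary initializations and a slightly wider range of penalty parameters than the original statement.
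\end{abstract}

\begin{IEEEkeywords}
Analysis dictionary learning, linearized alternating direction method, nonconvex optimization, convergence.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{nalysis} dictionaries map a signal to a sparse code by one matrix product. To adapt such a dictionary to classification, Tang \emph{et al.} \cite{sadl} introduced Structured Analysis Dictionary Learning (SADL), which trains it together with a structuring map and a linear classifier. They used a linearized alternating direction method (ADM) in the style of \cite{ladm}. Their main theorem states that the iterates approach a bounded set of feasible stationary points, although the constraints are bilinear and trilinear.

The usual obstacle in such a theorem is that the multiplier update raises the augmented Lagrangian. There are two common ways around it. The first is to quantify the decrease from each primal update, bound the increase from the multipliers, and show that the former prevails. Hong \emph{et al.} \cite{hong} and Wang \emph{et al.} \cite{wang} developed this argument for nonconvex problems with linear constraints, and Lin \emph{et al.} \cite{lmz} applied it to convex three-block problems, including those with a quadratically penalized slack. Gao \emph{et al.} \cite{gao} treated multiaffine constraints with exact block minimization, for which Chao \emph{et al.} \cite{chao} recently obtained rates in the quadratic case. Hien and Papadimitriou \cite{hien} allowed nonlinear constraints and majorized steps, with a different slack update and a larger penalty than in \cite{sadl}. The proof in \cite{sadl} is of this first kind, and it is the only proof of the SADL theorem that we know.

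The second way is to recognize the algorithm as a descent method. Themelis and Patrinos \cite{dre} did so for two blocks and linear constraints, where the augmented Lagrangian along the iterates equals the Douglas--Rachford envelope. Sun and Sun \cite{sun} related a dual descent scheme to block coordinate descent and to linearized ADM with a penalized slack.

We take the second way, which becomes elementary for SADL. Several of our ingredients are known. The proportionality of multiplier and slack is used in \cite{sadl}, as in \cite{hong,lmz}. Our formula for the Lagrangian is the equality case of a standard lower bound, see \cite[Eq.~(34)]{lmz} and \cite[Prop.~3.3]{dre}; a different completion of the square gives boundedness in \cite{sadl}. Viewing a linearized step as the minimization of a majorant is standard \cite{bsum,hien}, and the closing limit argument is that of Zangwill \cite{zangwill} and Meyer \cite{meyer}. We prove each of these in the form needed.

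This paper contributes the following.
\begin{itemize}
\item The combined slack and multiplier update is identified as a rescaling of the residuals. One formula then yields both its descent property and boundedness, and the balancing of primal decrease against dual increase disappears.
\item A single Hessian bound gives all three step-size thresholds. It is fixed before the step sizes are chosen.
\end{itemize}

Sections \ref{sec:model} and \ref{sec:alg} recall the model and the algorithm. Section \ref{sec:conv} states the theorem and compares the two proofs, and Section \ref{sec:concl} concludes. The complete proof is in Appendix \ref{app:proof}.

\section{Structured Analysis Dictionary Learning}\label{sec:model}
\subsection{Notation}
Matrices and tuples of matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|\cdot\|_1$ for the entrywise $l_1$ norm, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, and $\partial$ for the convex subdifferential. Soft thresholding,
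\[
\tau_a(A)=\arg\min_B\ \tfrac12\|B-A\|^2+a\|B\|_1,
\]
acts on entries by $t\mapsto\operatorname{sign}(t)\max\{|t|-a,0\}$. It is jointly continuous in $a\ge0$ and $A$. The index $i$ ranges over $\{1,2\}$.

\subsection{SADL Formulation}
The data $X\in\mathbb{R}^{m\times n}$, the structure matrix $H\in\mathbb{R}^{s\times n}$ and the labels $Y\in\mathbb{R}^{c\times n}$ are given, and may be arbitrary. The unknowns are a dictionary $\Omega\in\mathbb{R}^{r\times m}$, codes $U\in\mathbb{R}^{r\times n}$, a structuring map $Q\in\mathbb{R}^{s\times r}$, a classifier $W\in\mathbb{R}^{c\times s}$, and slacks $\varepsilon_1,\varepsilon_2$. Fix positive parameters $\lambda_i,\delta_i,\rho_i$, and put
\begin{align*}
f&=\frac12\|U-\Omega X\|^2+\lambda_1\|U\|_1\\
&\quad+\frac{\delta_1}{2}\|Q\|^2+\frac{\delta_2}{2}\|W\|^2+\frac{\lambda_2}{2}\|\Omega\|^2,\\
C_1&=H-QU,\quad C_2=Y-WQU,\quad E_i=C_i-\varepsilon_i.
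\end{align*}
SADL minimizes $f+\sum_i\frac{\rho_i}{2}\|\varepsilon_i\|^2$ subject to the vanishing of the residuals $E_1$ and $E_2$. With multipliers $Z_i$, a penalty $\mu>0$ and $\Theta=(\Omega,U,Q,W,\varepsilon_1,\varepsilon_2,Z_1,Z_2)$, its augmented Lagrangian is
\begin{equation}\label{eq:L}
L(\Theta)=f+\sum_i\Big(\frac{\rho_i}{2}\|\varepsilon_i\|^2+\langle Z_i,E_i\rangle+\frac{\mu}{2}\|E_i\|^2\Big).
\end{equation}
The smooth part $L_s=L-\lambda_1\|U\|_1$ is a polynomial.

\section{Algorithmic Solution}\label{sec:alg}
Given $\eta_U,\eta_Q,\eta_W>0$, one iteration performs five steps in order. Each step uses the latest values of all variables, and a superscript $+$ marks its output.

\noindent\textbf{Step 1.} Update $U$:
\[
U^+=\tau_{\frac{\lambda_1}{\mu\eta_U}}\Big(U-\frac{1}{\mu\eta_U}\nabla_UL_s\Big).
\]
\textbf{Step 2.} Update $Q$:
\[
Q^+=Q-\frac{1}{\mu\eta_Q}\nabla_QL_s.
\]
\textbf{Step 3.} Update $W$:
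\[
W^+=W-\frac{1}{\mu\eta_W}\nabla_WL_s.
\]
\textbf{Step 4.} Minimize $L$ over $\Omega$:
\[
\Omega^+=UX^T(XX^T+\lambda_2I)^{-1}.
\]
\textbf{Step 5.} Minimize $L$ over each $\varepsilon_i$, then update each $Z_i$:
\begin{equation}\label{eq:step5}
\varepsilon_i^+=\frac{Z_i+\mu C_i}{\rho_i+\mu},\qquad
Z_i^+=Z_i+\mu(C_i-\varepsilon_i^+).
\end{equation}
The five steps compose to a continuous map $T$. Starting from any $\Theta_0$, the iterates are $\Theta_{k+1}=T(\Theta_k)$. This is Algorithm~3 of \cite{sadl}, the form of the method for which the theorem is proved there.\footnote{The main text of \cite{sadl} prints $\rho_i-1$ for $\rho_i+\mu$ in Eq.~\eqref{eq:step5} and omits $\varepsilon_i^+$ from the multiplier update. These must be read as misprints. Taken literally, they give $Z_i=(\rho_i-1)\varepsilon_i$ after each iteration, whereas feasible stationary points have $Z_i=\rho_i\varepsilon_i$. A limit point of that kind would have $Z_i=\varepsilon_i=0$, hence $\delta_1Q=\nabla_QL_s=0$ and $H=0$. We also read the product $QUW$ in the original statement as $WQU$.}

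\section{Convergence}\label{sec:conv}
\subsection{Main Result}
As in \cite{sadl}, we regard $\|U\|_1$ as a convex function of $\Theta$. The data and the parameters $\lambda_i,\delta_i,\rho_i,\mu$ are held fixed.

\begin{theorem}\label{thm:main}
Let $\mu>\max\{\rho_1,\rho_2\}$. For every $\Theta_0$ there are $\eta^0,R>0$ such that the following hold for all $\eta_U,\eta_Q,\eta_W>\eta^0$, with
\begin{align*}
S=\{\Theta\mid\ &\|\Theta\|<R,\ -\nabla L_s(\Theta)\in\lambda_1\partial\|U\|_1,\\
&H=QU+\varepsilon_1,\ Y=WQU+\varepsilon_2\}.
\end{align*}
\begin{enumerate}
\item $\|\Theta_k\|<R$ for all $k\ge0$, and $\{L(\Theta_k)\}_{k\ge1}$ is nonnegative and nonincreasing.
\item Every limit point of $\{\Theta_k\}$ lies in $S$.
\item $\operatorname{dist}(\Theta_k,S)\to0$.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \cite{sadl} and its detailed form, Corollary~1 there, which assume $\mu\ge\sqrt2\max\{\rho_1,\rho_2\}$. Since the dimension is finite, another choice of norm on $\Theta$ only changes $R$.

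\subsection{Comparative Evaluation}
The proof in \cite{sadl} consists of four lemmas, an auxiliary theorem and a corollary. It estimates the change of $L$ in eight updates, using three Lipschitz constants, three strong convexity moduli and a formula for the multiplier increments. An induction bounds the Lipschitz constants one after another. The proof then shows that all increments tend to zero, and passes to the limit in each optimality condition.

Appendix \ref{app:proof} uses only the sign of the change of $L$ in each step, and examines the optimality conditions only at a fixed point. In exchange, it does not produce closed-form thresholds, which the theorem does not assert.

Two small gaps in the original argument also disappear. Its thresholds are expressed through $L(\Theta_1)$, which itself depends on $\eta_U,\eta_Q,\eta_W$. It also controls the increments of $\Omega$ by $\sigma_{\min}(XX^T)$, which is zero when $X$ lacks full row rank. The wider range of $\mu$ is only a by-product; the same range occurs for convex problems in \cite[Thm.~3.2, part~1]{lmz}.

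\section{Conclusion}\label{sec:concl}
From its second iteration on, the SADL algorithm is a descent method on a linear subspace. Four of its steps minimize majorants of the augmented Lagrangian, and the fifth shrinks the residuals. The convergence theorem of \cite{sadl} follows by compactness. Like that theorem, our result concerns the centralized algorithm. The distributed variant normalizes the dictionaries and varies the penalties, and would need a separate analysis.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
The argument takes place in the linear subspace
\[
V=\{\Theta\mid Z_1=\rho_1\varepsilon_1,\ Z_2=\rho_2\varepsilon_2\}.
\]

\begin{lemma}\label{lem:identity}
Step 5 maps every point into $V$. On $V$ we have
\begin{equation}\label{eq:squares}
L=f+\sum_i\Big(\frac{\rho_i}{2}\|C_i\|^2+\frac{\mu-\rho_i}{2}\|E_i\|^2\Big),
\end{equation}
and Step 5 acts on the residuals by
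\begin{equation}\label{eq:shrink}
E_i^+=\frac{\rho_i}{\rho_i+\mu}\,E_i.
\end{equation}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:step5}, $Z_i^+=(\rho_i+\mu)\varepsilon_i^+-\mu\varepsilon_i^+=\rho_i\varepsilon_i^+$. Now let $Z_i=\rho_i\varepsilon_i$. Expanding $\|C_i\|^2=\|\varepsilon_i+E_i\|^2$ turns Eq.~\eqref{eq:squares} into Eq.~\eqref{eq:L}. Finally,
\[
E_i^+=C_i-\frac{\rho_i\varepsilon_i+\mu C_i}{\rho_i+\mu}
=\frac{\rho_i}{\rho_i+\mu}(C_i-\varepsilon_i).\qedhere
\]
\end{proof}

We next choose the constants. The formulas of Section \ref{sec:alg} define $\Theta_1$ as a continuous function of $(1/\eta_U,1/\eta_Q,1/\eta_W)\in[0,1]^3$. Let $\ell$ be the maximum of $L(\Theta_1)$ over this cube, and put
\[
K=\{\Theta\in V\mid L(\Theta)\le\ell\}.
\]
Since $\mu>\rho_i$, every term of Eq.~\eqref{eq:squares} is nonnegative, and thus at most $\ell$ on $K$. The term $f$ bounds $\Omega,U,Q,W$. The other terms bound $C_i$ and $E_i$, hence $\varepsilon_i=C_i-E_i$ and $Z_i=\rho_i\varepsilon_i$. The closed set $K$ is therefore compact. Take $R$ larger than the norm of every point of $K\cup\{\Theta_0\}$, and set
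\begin{equation}\label{eq:eta}
\eta^0=1+\frac1\mu\max_{\Theta\in K}\|\nabla^2L_s(\Theta)\|_{\mathrm{op}}.
\end{equation}
Neither constant depends on $\eta_U,\eta_Q,\eta_W$. From now on, let $\eta_U,\eta_Q,\eta_W>\eta^0$. As $\eta^0\ge1$ and $\Theta_1\in V$, we have $\Theta_1\in K$.

\begin{lemma}\label{lem:descent}
Applied to a point $\Theta\in K$, each of the five steps either leaves $\Theta$ unchanged or strictly decreases $L$. Its output lies in $K$.
\end{lemma}
\begin{proof}
Every step preserves $V$, so the second claim follows from the first.

Step 5 does not change $f$ or $C_i$. By Eqs.~\eqref{eq:squares} and \eqref{eq:shrink}, it strictly decreases $L$ unless $E_1=E_2=0$. In that case it changes neither $\varepsilon_i=C_i-E_i$ nor $Z_i=\rho_i\varepsilon_i$.

Each of Steps 1--4 changes one block $v\in\{U,Q,W,\Omega\}$. With the other blocks fixed, write $L=h+g$ as a function of this block, where $h$ comes from $L_s$. Thus $g=\lambda_1\|\cdot\|_1$ in Step 1, and $g$ is constant otherwise. The output $v^+$ is the unique minimizer of a strictly convex function $q$, namely $q=h+g$ in Step 4, and
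\[
q(u)=h(v)+\langle\nabla h(v),u-v\rangle+\frac{\mu\eta_v}{2}\|u-v\|^2+g(u)
\]
in Steps 1--3. Since $E_1$, $E_2$ and $U-\Omega X$ are affine in each single block, $h$ is quadratic. Its constant Hessian is a diagonal block of $\nabla^2L_s(\Theta)$, so in Steps 1--3 its operator norm is below $\mu\eta_v$ by Eq.~\eqref{eq:eta}. In all four steps, then, $q\ge h+g$ everywhere, with equality at $v$. If $v^+\ne v$, it follows that
\[
(h+g)(v^+)\le q(v^+)<q(v)=(h+g)(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:descent}, for $k\ge1$ the iterates stay in $K$ and $L(\Theta_k)$ is nonincreasing. By Eq.~\eqref{eq:squares}, it has a limit $L_*\ge0$. This proves 1).

For 2), let $\Theta_{k_j}\to\Theta_*\in K$. Since $L$ and $T$ are continuous,
\[
L(T(\Theta_*))=\lim_{j\to\infty}L(\Theta_{k_j+1})=L_*=L(\Theta_*).
\]
By Lemma \ref{lem:descent}, the first step to move $\Theta_*$ would lower $L$, and no later step could raise it. Hence all five steps fix $\Theta_*$. For Steps 1--4, this means that $v$ minimizes $q$, so $0\in\partial q(v)=\nabla h(v)+\partial g(v)$. That is, at $\Theta_*$,
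\[
-\nabla_UL_s\in\lambda_1\partial\|U\|_1,\quad
\nabla_QL_s=\nabla_WL_s=\nabla_\Omega L_s=0.
\]
For Step 5, Eq.~\eqref{eq:shrink} forces $E_i=0$. So $\Theta_*$ is feasible and, because it lies in $V$,
\[
\nabla_{Z_i}L_s=E_i=0,\quad
\nabla_{\varepsilon_i}L_s=\rho_i\varepsilon_i-Z_i-\mu E_i=0.
\]
Also $\|\Theta_*\|<R$, and therefore $\Theta_*\in S$.

If 3) failed, some subsequence would stay at distance at least $\gamma>0$ from $S$. As $K$ is compact, it would have a limit point outside $S$, contrary to 2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{sadl}
W.~Tang, A.~Panahi, H.~Krim, and L.~Dai, ``Analysis dictionary learning based classification: Structure for robustness,'' \emph{IEEE Trans. Image Process.}, vol.~28, 2019. arXiv:1807.04899.

\bibitem{ladm}
Z.~Lin, R.~Liu, and Z.~Su, ``Linearized alternating direction method with adaptive penalty for low-rank representation,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2011.

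\bibitem{hong}
M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol.~26, 2016. arXiv:1410.1390.

\bibitem{wang}
Y.~Wang, W.~Yin, and J.~Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol.~78, 2019. arXiv:1511.06324.

\bibitem{lmz}
T.~Lin, S.~Ma, and S.~Zhang, ``Global convergence of unmodified 3-block ADMM for a class of convex minimization problems,'' arXiv:1505.04252, version of Nov. 2017.

\bibitem{gao}
W.~Gao, D.~Goldfarb, and F.~E. Curtis, ``ADMM for multiaffine constrained optimization,'' \emph{Optim. Methods Softw.}, vol.~35, 2020. arXiv:1802.09592.

\bibitem{chao}
Y.~Chao, M.~Ciebielski, J.~Etesami, and M.~Khadiv, ``Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem,'' arXiv:2603.11919, 2026.

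\bibitem{hien}
L.~T.~K. Hien and D.~Papadimitriou, ``Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints,'' arXiv:2201.07657, 2022.

\bibitem{dre}
A.~Themelis and P.~Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, 2020. arXiv:1709.05747.

\bibitem{sun}
K.~Sun and A.~Sun, ``Dual descent ALM and ADMM,'' arXiv:2109.13214, 2021.

\bibitem{bsum}
M.~Razaviyayn, M.~Hong, and Z.-Q. Luo, ``A unified convergence analysis of block successive minimization methods for nonsmooth optimization,'' \emph{SIAM J. Optim.}, vol.~23, 2013.

\bibitem{zangwill}
W.~I. Zangwill, ``Convergence conditions for nonlinear programming algorithms,'' \emph{Management Sci.}, vol.~16, no.~1, 1969.

\bibitem{meyer}
R.~R. Meyer, ``Sufficient conditions for the convergence of monotonic mathematical programming algorithms,'' \emph{J. Comput. Syst. Sci.}, vol.~12, 1976.

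\end{thebibliography}

\end{document}
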